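\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Noise Regularization Beats Maximum Likelihood\\ in Uniformly Regular Models with $1\ll k\le n^{1/2-\gamma}$ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Gaussian noise to the training data is reported to improve conditional density estimators regardless of their architecture. The available theory shows that the method is consistent, which plain maximum likelihood is too. We prove that the noise helps. Let $n$ observations come from a smooth positive density in dimension $d$. Take any model with $k$ parameters that satisfies fixed bounds on identifiability, curvature and leverage. It may be nonlinear, misspecified and discontinuous in the data. If $k_0\le k\le n^{1/2-\gamma}$, where $k_0$ does not depend on $n$ or on the model, then noise of standard deviation $\sqrt{k/n}$ strictly increases the expected test log-likelihood. A tuned intensity removes a fraction of order at least $\min(1,k^{1+4/d}/n)$ of the excess risk. For well-specified models on the torus we determine the worst-case gain and the best intensity with exact constants. For well-conditioned parameterizations, with optimal weights bounded away from zero, weight decay of any strength removes at most a fraction $k^{1+o(1)}/n$. The proofs combine a finite-sample risk expansion with a Weyl-type inequality: $k$ orthonormal score functions cannot all be smooth.
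\end{abstract}

\section{Introduction}

Conditional density estimation (CDE) fits the whole law of a response $y$ given an input $x$. Flexible CDE models over-fit easily. Rothfuss et al.\ (2019) proposed to counter this by perturbing both $x$ and $y$ with Gaussian noise during maximum likelihood training. In their experiments the noise helped three different architectures and usually did better than penalties on the weights. They described the method as model-agnostic, and they proved that it is consistent.

Consistency does not say whether the noise is of any use, and there are reasons for doubt. Maximum likelihood is asymptotically efficient. The noise biases the fit. In a nonlinear model this bias interacts with the bias of maximum likelihood itself, with a sign that depends on the model. We therefore ask whether one noise level can improve on maximum likelihood in all models of a broad class at once.

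We show that it can. Our assumptions are a smooth positive data density in a fixed dimension $d$, fixed regularity constants for the model (Section~\ref{sec:ass}), and a number of parameters $k$ between a constant $k_0$ and $n^{1/2-\gamma}$. The excess risk of maximum likelihood is then of order $k/n$, and the following hold.

\begin{enumerate}
\item Noise of variance $h^2=k/n$ strictly lowers the risk in every such model. The best intensity lowers it by at least a constant times $\min(k^{2+4/d}/n^2,\,k/n)$. Two noisy copies of each observation suffice (Theorem~\ref{thm:main}).
\item For well-specified models on the torus, we identify the worst-case gain exactly as $k\to\infty$. If $k^{1+4/d}=o(n)$, the best guarantee is obtained at $h^2\asymp k^{1+2/d}/n$, far below the bandwidth of a kernel estimator (Theorem~\ref{thm:sharp}).
\item If the parameterization is well conditioned and the optimal weights are bounded away from zero, weight decay lowers the risk by at most $k^{2+o(1)}/n^2$. Untuned noise then beats optimally tuned weight decay (Theorem~\ref{thm:wd}).
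\end{enumerate}

The reason is a gap between two scales. The nonlinear features of a regular model change its risk by a relative amount of at most about $k/n+h^2$. On the other hand, a model with $k$ parameters has $k$ orthonormal score functions, and a fixed fraction of their energy must lie at frequencies of order $k^{1/d}$ or higher. Noise damps these frequencies and removes a fraction of order $h^2k^{2/d}$ of the variance. For large $k$ the factor $k^{2/d}$ outweighs every model-specific term.

Our assumptions cover density networks with a trained output layer on top of fixed features of bounded leverage. They do not cover networks with singular Fisher information.

\section{Background}

\paragraph{Conditional density estimation.} The observations $z_i=(x_i,y_i)$, $i=1,\dots,n$, are i.i.d.\ with law $P$ and density $p$ on $\R^d$ or on the torus $\T^d=\R^d/\mathbb Z^d$. A model $\{f_\theta:\theta\in\Theta\subset\R^k\}$ has loss $\ell_\theta(z)=-\log f_\theta(y|x)$. Unconditional estimation is the case without $x$. We write $Pg=\int g\,dP$, so the test loss is $L(\theta)=P\ell_\theta$. Let $\theta^*$ minimize $L$. The general results below do not use that $\ell_\theta$ is a log-likelihood.

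\paragraph{Noise regularization.} Let $\xi,\xi',\xi_{ij}$ be independent standard Gaussian vectors and let $0\le h\le1$. We denote the law of $z+h\xi$, for $z\sim P$, by $P_h$ and its density by $p_h$. With $m$ noisy copies of each observation, the training objective is
\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n\frac1m\sum_{j=1}^m\ell_\theta(z_i+h\xi_{ij}).
\end{equation}
For $m=\infty$ the inner average is $\E_\xi\,\ell_\theta(z_i+h\xi)$. This is the objective of Rothfuss et al.\ (2019) when fresh noise is drawn at each gradient step.

\paragraph{Risk.} Let $\hat\theta$ be any measurable minimizer of \eqref{eq:obj} over $\Theta$, and put
\[
R(h)=\E L(\hat\theta)-L(\theta^*).
\]
Then $R(0)$ is the excess risk of maximum likelihood, and $R(0)-R(h)$ is the gain in expected test log-likelihood on clean data.

\section{Related work}

\paragraph{Training with noise.} Holmstr\"om and Koistinen (1992) proved consistency for regression, and Rothfuss et al.\ (2019) extended this to CDE. Webb (1994), Bishop (1995) and An (1996) expanded the noisy objective into a loss plus a penalty. Grandvalet et al.\ (1997) studied it through the heat equation. Precise risk formulas are known for linear and random feature models (Dhifallah and Lu, 2021; Lin et al., 2024). Chen et al.\ (2020) proved that augmentation reduces variance when it preserves the data distribution, and they bounded the bias when it does so approximately. The variance term in our Theorem~\ref{thm:exp} is the analogue of theirs. Gaussian noise does not preserve the distribution in general, and augmentation can do harm (Huang et al., 2022).

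\paragraph{Smoothing and shrinkage.} Shrinkage improves on least squares in linear models (James and Stein, 1961; Hoerl and Kennard, 1970), and tapering improves orthogonal series estimators (Watson, 1969). Smoothing improves the empirical distribution function at second order (Reiss, 1981), and a kernel estimator can beat a correct parametric fit (Byholt and Hjort, 2026). For a single functional, Silverman and Young (1987) give a criterion for smoothing to help, which may or may not hold. Amari and Murata (1997) compute the optimal strength of a regularizer in a fixed smooth model. We know of no earlier result that determines the sign of the effect of noise uniformly over a general class of nonlinear models.

\paragraph{Models of growing dimension.} Likelihood expansions with growing $k$ go back at least to Portnoy (1988); see Spokoiny (2012) for finite-sample theory. Our derivative bounds are a form of generalized self-concordance (Bach, 2010; Ostrovskii and Bach, 2021). We need the expected risk up to an error of about $k^2/n^2$, and we prove this directly.

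\paragraph{Sums of eigenvalues.} The principle that $k$ orthonormal functions have total Dirichlet energy of order at least $k^{1+2/d}$ is due to Berezin (1972) and Li and Yau (1983). We use a nonlocal version, proved by the classical partition into cubes. For the exact constant we use the trace principle of Fan (1949).

\section{The Gain from Noise Regularization}

We state the assumptions, expand the risk, and then bound the leading term without reference to the model. All proofs are in the appendix.

\subsection{Assumptions}\label{sec:ass}

\noindent\textbf{(D)} The density $p$ is positive and twice continuously differentiable, and $w=\Delta p/p$ satisfies $\|w\|_q:=(P|w|^q)^{1/q}<\infty$ for every $q$.

\medskip\noindent This holds for finite Gaussian mixtures and for every positive $C^2$ density on the torus.

An affine change of the parameter does not change the fitted density. We choose coordinates in which
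\[
\theta^*=0,\qquad\nabla^2L(0)=I .
\]
Here and below, $\nabla$ acts on $\theta$. Let $s=\nabla\ell_0$ be the score and $\Sigma=P[ss^\top]$. For a positive semidefinite matrix $M$, write $|u|_M^2=u^\top Mu$. Fix constants $K\ge1$ and $(K_q)_{q\ge1}$. We call a model \emph{regular} if $\ell_\theta(z)$ is measurable in $z$, four times continuously differentiable in $\theta$, and the following hold.

\medskip
\noindent\textbf{(R1)} $\Theta$ is compact and convex, it contains the ball $\{|\theta|\le1/(K\sqrt k)\}$, and it lies in $\{|\theta|\le K\}$. On $\Theta$ we have $L(\theta)-L(0)\ge|\theta|^2/K$.

\smallskip
\noindent\textbf{(R2)} $\Sigma\succeq I/K$.

\smallskip
\noindent\textbf{(R3)} There are positive semidefinite matrices $M(z)$, measurable in $z$, such that
\[
|\nabla^j\ell_\theta(z)[u_1,\dots,u_j]|\le|u_1|_{M(z)}\cdots|u_j|_{M(z)}\qquad(\theta\in\Theta,\ j=1,\dots,4).
\]
They satisfy $PM\preceq KI$, and $P_h(\tr M)^q\le(K_qk)^q$ for all $q\ge1$ and $0\le h\le1$.

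\medskip
Condition (R1) is identifiability. Condition (R2) holds with $\Sigma=I$ for well-specified likelihoods. Condition (R3) bounds the curvature, and it requires the leverage $\tr M(z)$ to be of order $k$. Nothing is assumed about smoothness in $z$, convexity in $\theta$ or correctness of the model.

Throughout, $\gamma\in(0,1/2)$ is fixed. The constants $c,C,k_0$ may depend on $d,\gamma,p,K,(K_q)$, and on $\varepsilon$ and $a$ where these occur. They never depend on $n,k,h,m$ or on the particular regular model.

\subsection{Noise as variance reduction}

Define the \emph{noise sensitivity} of the model by
\begin{equation}\label{eq:V}
V_h=\tfrac12\,\E\,|s(z+h\xi)-s(z+h\xi')|^2,\qquad z\sim P .
\end{equation}
For the comparison in Section~\ref{sec:wd}, we allow the following penalty to be added to \eqref{eq:obj}:
\begin{equation}\label{eq:pen}
\tfrac\alpha2(\theta-\theta^\circ)^\top D(\theta-\theta^\circ),\qquad\alpha\ge0,\quad I/K\preceq D\preceq KI,\quad1/K\le|\theta^\circ|\le K .
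\end{equation}
The risk is then written $R(h,\alpha)$, so that $R(h)=R(h,0)$.

\begin{theorem}\label{thm:exp}
Assume (D), and fix $a,\varepsilon>0$. For every regular model with $k\le n^{1/2-\gamma}$, every $m\in\{1,2,\dots,\infty\}$, and all $h,\alpha$ with $h^2+\alpha\le a\sqrt{k/n}$,
\[
\left|R(h,\alpha)-\frac{\tr\Sigma-(1-\frac1m)V_h}{2n}-\frac{|b|^2}2\right|\le Ck^\varepsilon\,\frac kn\Big(\frac kn+h^2+\alpha\Big)+Cn^{-\gamma/2}|b|^2 .
\]
Here $b=P_hs-\alpha D\theta^\circ$, and $|b|\le C(h^2+\alpha)$.
\end{theorem}

So the noise costs a squared bias of order $h^4$ and saves a variance of $(1-1/m)V_h/(2n)$. With a single noisy copy the saving is zero. The next result bounds $V_h$ from below in terms of the number of parameters alone.

\begin{proposition}\label{prop:V}
Assume (D). Every regular model with $k\ge k_0$ satisfies
\[
V_h\ge c\,k\min(1,h^2k^{2/d}),\qquad0<h\le1 .
\]
\end{proposition}

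\subsection{Improvement over maximum likelihood}

\begin{theorem}\label{thm:main}
Assume (D). There are $c>0$ and $k_0$ such that the following holds for every regular model with $k_0\le k\le n^{1/2-\gamma}$ and every $m\in\{2,3,\dots,\infty\}$. The range
\begin{equation}\label{eq:window}
\frac kn\le h^2\le c\min\Big(\frac{k^{1+2/d}}n,\sqrt{\frac kn}\Big)
\end{equation}
is not empty, and every $h$ in it satisfies
\[
R(0)-R(h)\ge c\,\frac kn\min(1,h^2k^{2/d})>0 .
\]
At the upper end of the range, the gain is at least $c^2\min(k^{2+4/d}/n^2,\,k/n)$.
\end{theorem}

The choice $h=\sqrt{k/n}$ needs no knowledge of $p$ or of the constants. Moreover, the constants depend on $p$ only through the moments of $w$, a cube that carries most of the mass, and upper and lower bounds on $p$ near this cube. The improvement is therefore uniform over classes of densities that share these bounds.

Since $R(0)\asymp k/n$, the relative gain is of order at least $\min(1,k^{1+4/d}/n)$. For fixed $k$ this bound is of second order, like the Stein effect, so it is compatible with the efficiency of maximum likelihood. For $d\le3$ and small $\gamma$, the admissible range contains sizes $k\ge n^{d/(d+4)}$. There the noise removes a fixed fraction of the risk.

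Some lower bound on $k$ is necessary. For a Gaussian location model and $m=\infty$, the noise does not change the estimator.

\subsection{Choosing the noise intensity}

On the torus we can compute the worst case. Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ on $\T^d$. These are the numbers $4\pi^2|v|^2$ with $v\in\mathbb Z^d$. Put
\[
S_k(h)=\sum_{j<k}\big(1-e^{-h^2\lambda_j}\big).
\]

\begin{theorem}\label{thm:sharp}
Let $p$ be a positive, non-uniform $C^3$ density on $\T^d$, let $m=\infty$, and fix $a>0$. Let $k\to\infty$ with $k\le n^{1/2-\gamma}$. Uniformly over $k/n\le h^2\le a\sqrt{k/n}$ and over regular models with $\Sigma=I$,
\begin{equation}\label{eq:sharp}
R(0)-R(h)\ge(1+o(1))\frac{S_k(h)}{2n}-(1+o(1))\frac{h^4\|w\|_2^2}8 .
\end{equation}
If the regularity constants are large enough, depending only on $p$, then there are well-specified regular density models, one for each $k$, for which \eqref{eq:sharp} is an equality throughout this range of $h$.
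\end{theorem}

Let $v_d$ be the volume of the unit ball. Counting lattice points gives
\[
\Lambda_k:=\sum_{j<k}\lambda_j\sim\frac{4\pi^2d}{d+2}\,v_d^{-2/d}\,k^{1+2/d}.
\]
We always have $S_k(h)\le h^2\Lambda_k$, with asymptotic equality if $h^2k^{2/d}\to0$. Suppose that $k^{1+4/d}=o(n)$. Maximizing \eqref{eq:sharp} then gives the intensity with the best worst-case gain in this range, and the value of that gain:
\[
h_*^2\sim\frac{2\Lambda_k}{n\|w\|_2^2},\qquad\inf_{\text{models}}\big(R(0)-R(h_*)\big)\sim\frac{\Lambda_k^2}{2n^2\|w\|_2^2}.
\]
In particular, the order $k^{2+4/d}/n^2$ in Theorem~\ref{thm:main} is attained.

The kernel rule of thumb $h\asymp n^{-1/(d+4)}$, one of the schedules used by Rothfuss et al.\ (2019), has the order of $h_*$ only when $k\asymp n^{d/(d+4)}$. For smaller models it is much larger. Their consistency condition $nh^d\to\infty$ is not needed for a gain.

\section{Applications}

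\subsection{Density networks}

A density network passes features of $x$ through a linear layer into a parametric head. Let $g(y|\beta)$ be a family of positive densities, with $\beta$ in a compact convex set $\mathcal B\subset\R^{d_\beta}$. Assume that on $\mathcal B$ the family is identifiable, has nonsingular Fisher information, and has bounded moments of each order. Assume also that the first four derivatives of $\log g$ in $\beta$ are continuous and bounded by a polynomial in $|y|$.

One example is the Gaussian mixture head of Bishop (1994), with ordered and separated means and with weights and scales bounded away from zero. Another is the kernel mixture head of Ambrogioni et al.\ (2017), with fixed distinct Gaussian kernels and weights bounded away from zero.

\begin{proposition}\label{prop:net}
Let $\phi(x)\in\R^r$ be measurable, with $P[\phi\phi^\top]=I$ and $|\phi|^2\le C_0r$. Consider $f_W(y|x)=g(y|W\phi(x))$, over all matrices $W$ with $W\phi(x)\in\mathcal B$ for all $x$. Suppose that the true conditional density is $f_{W^*}$, and that $W^*\phi(x)$ stays at distance at least $1/C_0$ from the boundary of $\mathcal B$. Then the model is regular with $k=d_\beta r$, and the regularity constants depend only on $g$, $\mathcal B$ and $C_0$.
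\end{proposition}

The features may be splines, indicators of the cells of a tree, or a frozen hidden layer, provided that they obey the leverage bound after whitening.

\subsection{Regularization comparison}\label{sec:wd}

In our coordinates, weight decay takes the form \eqref{eq:pen}, where $\theta^\circ$ is the point at which all weights are zero. The bounds on $D$ say that the Hessian of $L$ in the original weights is well conditioned. In Proposition~\ref{prop:net}, the penalty $\frac\alpha2\|W\|_F^2$ has this form whenever $\|W^*\|_F$ is bounded away from zero.

\begin{theorem}\label{thm:wd}
Assume (D), and fix $\varepsilon>0$. For every regular model with $k\le n^{1/2-\gamma}$ and every penalty \eqref{eq:pen},
\[
R(0)-\inf_{\alpha\ge0}R(0,\alpha)\le Ck^{2+\varepsilon}/n^2 .
\]
If also $k\ge k_0$ and $m\ge2$, then $R(\sqrt{k/n})<\inf_{\alpha\ge0}R(0,\alpha)$.
\end{theorem}

The conditioning assumption matters. If rough features enter with small scales, weight decay becomes a roughness penalty, and the theorem does not apply. The gain from noise is the same under every rescaling of the features.

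\section{Conclusion}

For smooth data densities and uniformly regular models with $k_0\le k\le n^{1/2-\gamma}$ parameters, Gaussian noise improves on maximum likelihood, and one intensity works for all such models. This gives a precise sense in which noise regularization is model-agnostic. We have not computed $k_0$, which may be large in high dimension. Singular models and models with more than $\sqrt n$ parameters remain open.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Amari, S. and Murata, N. Statistical analysis of regularization constant: from Bayes, MDL and NIC points of view. \emph{IWANN}, 1997.
\item Ambrogioni, L., G\"u\c{c}l\"u, U., van Gerven, M., and Maris, E. The kernel mixture network. arXiv:1705.07111, 2017.
\item An, G. The effects of adding noise during backpropagation training on a generalization performance. \emph{Neural Computation} 8, 1996.
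\item Bach, F. Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4, 2010.
\item Berezin, F. A. Covariant and contravariant symbols of operators. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 36, 1972.
\item Bishop, C. M. Mixture density networks. Technical report, Aston University, 1994.
\item Bishop, C. M. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation} 7, 1995.
\item Byholt, M. and Hjort, N. L. Sometimes nonparametrics beat parametrics, even when the model is right. arXiv:2603.18590, 2026.
\item Chen, R. Y., Gittens, A., and Tropp, J. A. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Information and Inference} 1, 2012.
\item Chen, S., Dobriban, E., and Lee, J. H. A group-theoretic framework for data augmentation. \emph{JMLR} 21, 2020.
\item Dhifallah, O. and Lu, Y. M. On the inherent regularization effects of noise injection during training. \emph{ICML}, 2021.
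\item Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{PNAS} 35, 1949.
\item Grandvalet, Y., Canu, S., and Boucheron, S. Noise injection: theoretical prospects. \emph{Neural Computation} 9, 1997.
\item Hoerl, A. E. and Kennard, R. W. Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12, 1970.
\item Holmstr\"om, L. and Koistinen, P. Using additive noise in back-propagation training. \emph{IEEE Trans. Neural Networks} 3, 1992.
\item Huang, K. H., Orbanz, P., and Austern, M. Quantifying the effects of data augmentation. arXiv:2202.09134, 2022.
\item James, W. and Stein, C. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\item Li, P. and Yau, S.-T. On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.} 88, 1983.
\item Lin, C.-H., Kaushik, C., Dyer, E. L., and Muthukumar, V. The good, the bad and the ugly sides of data augmentation. \emph{JMLR} 25, 2024.
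\item Ostrovskii, D. and Bach, F. Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Statist.} 15, 2021.
\item Portnoy, S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 1988.
\item Reiss, R.-D. Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 1981.
\item Rothfuss, J., Ferreira, F., Boehm, S., Walther, S., Ulrich, M., Asfour, T., and Krause, A. Noise regularization for conditional density estimation. arXiv:1907.08982, 2019.
\item Silverman, B. W. and Young, G. A. The bootstrap: to smooth or not to smooth? \emph{Biometrika} 74, 1987.
\item Spokoiny, V. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2012.
\item Watson, G. S. Density estimation by orthogonal series. \emph{Ann. Math. Statist.} 40, 1969.
\item Webb, A. Functional approximation by feed-forward networks: a least-squares approach to generalization. \emph{IEEE Trans. Neural Networks} 5, 1994.
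\end{list}
\normalsize

\appendix

\section{Proof of the Risk Expansion}

\paragraph{Notation.} Put $\eta=\sqrt{k/n}$ and $\tau=h^2+\alpha$. The hypotheses give
\[
\tau\le a\eta,\qquad\sqrt k\,\eta\le n^{-\gamma},\qquad\eta\le n^{-1/4},\qquad k\le\sqrt n .
\]
We may assume that $n$ is large, because for bounded $n$ all terms in Theorem~\ref{thm:exp} are bounded. Then the ball $\mathbb B=\{|\theta|\le\rho\}$, with $\rho=n^{-\gamma/2}k^{-1/2}$, lies in the interior of $\Theta$. Note that $\eta\le n^{-\gamma/2}\rho$. Since $0$ is an interior minimizer of $L$, we have $Ps=0$.

Let $\nu_i$ be the empirical law of the $m$ noisy copies of $z_i$. For $m=\infty$, let it be the law of $z_i+h\xi$ given $z_i$. The $\nu_i$ are i.i.d.\ random probability measures with mean $P_h$. Put $\hat P=n^{-1}\sum_i\nu_i$. Let $\hat L(\theta)$ be $\hat P\ell_\theta$ plus the penalty, and let $\bar L(\theta)$ be $P_h\ell_\theta$ plus the penalty.

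We write $\|\cdot\|$ for the operator norm. Following a convention from random matrix theory, $X\prec t$ means that for all $q\ge1$ and $\varepsilon>0$ there is a constant $C$ with $(\E|X|^q)^{1/q}\le Ck^\varepsilon t$. Such bounds can be added and multiplied. If $X\prec1$, Markov's inequality gives $\Pr(|X|>n^\delta)\le Cn^{-10}$ for each $\delta>0$. By (R3) and Jensen's inequality, $Q(\tr M)^j\prec k^j$ for $Q\in\{P,P_h,\hat P,\nu_1\}$ and all $j>0$.

We use the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization). For independent centered symmetric $k\times k$ matrices $Y_i$ and $q\ge2$,
\begin{equation}\label{eq:ros}
\Big(\E\Big\|\sum_iY_i\Big\|^q\Big)^{1/q}\le C_q\log(2k)\Big[\Big\|\sum_i\E Y_i^2\Big\|^{1/2}+\Big(\sum_i\E\|Y_i\|^q\Big)^{1/q}\Big].
\end{equation}
By dilation it also holds for vectors in $\R^k$, with $\sum_i\E|Y_i|^2$ in place of $\|\sum_i\E Y_i^2\|$.

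\begin{lemma}\label{lem:noise}
Let $\bar P=P+P_h$ and $\omega=|p_h-p|/(p_h+p)$, so that $|(P_h-P)g|\le\bar P[\omega|g|]$. Then $(\bar P\omega^q)^{1/q}\le h^2\|w\|_q/2$ for all $q\ge1$. Moreover, $\|P_hM\|\le C$.
\end{lemma}

\noindent\textbf{Proof.} Let $G_t$ be the $N(0,2tI)$ density and $u_t=p*G_t$. Since $p$ and $\Delta p$ are integrable, $\partial_tu_t=(wp)*G_t$. H\"older's inequality gives
\[
|\partial_tu_t|^q\le u_t^{q-1}\,\big((|w|^qp)*G_t\big).
\]
Hence the $L^q(dz)$ norm of $\partial_t(u_t^{1/q})$ is at most $\|w\|_q/q$. Integrating over $0<t\le h^2/2$, the $L^q(dz)$ norm of $p_h^{1/q}-p^{1/q}$ is at most $h^2\|w\|_q/(2q)$. The first claim now follows from
\[
|p_h-p|\le q\,(p_h+p)^{1-1/q}\,|p_h^{1/q}-p^{1/q}| .
\]
On $\{\omega\le1/2\}$ we have $p_h\le3p$. The first claim with $q=4$ gives $P_h(\omega>1/2)\le Ch^8\le C/n$. By Cauchy--Schwarz, $\|P_hM\|\le3K+Ck/\sqrt n\le C$. \hfill$\Box$

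\begin{lemma}\label{lem:mat}
(i) Let $Q\in\{P,P_h,\hat P\}$. Let $Y(z)\ge0$, possibly depending on the sample, satisfy $QY^j\prec t^j$ for all integers $j\ge1$. Then $\|Q[YM]\|\prec t$.

(ii) Let $N(z)$ be deterministic and symmetric, with $|u^\top Nv|\le|u|_M|v|_M$. Then $\|(\hat P-P_h)N\|\prec\eta$.
\end{lemma}

\noindent\textbf{Proof.} In (i) we may take $t=1$. Fix $\varepsilon>0$ and an integer $j\ge1/\varepsilon$. Splitting at $Y=k^\varepsilon$ gives
\[
\|Q[YM]\|\le k^\varepsilon\|QM\|+k^{-j\varepsilon}\,(QY^{2j+2})^{1/2}\,(Q(\tr M)^2)^{1/2}.
\]
The last term is $\prec1$. So (i) holds whenever $\|QM\|\prec1$, and in particular for $P$ and $P_h$.

For (ii), write $N=M^{1/2}BM^{1/2}$ with $\|B\|\le1$. Then $N^2\preceq(\tr M)M$. Put $Y_i=(\nu_i-P_h)N/n$. By Jensen's inequality for the matrix square and by (i),
\[
\Big\|\sum_i\E Y_i^2\Big\|\le\frac1n\|P_h[(\tr M)M]\|\prec\eta^2 .
\]
For $q\ge4$, the last term in the bracket of \eqref{eq:ros} is at most $Ckn^{-3/4}\le C\eta$. This proves (ii). Taking $N=M$ gives $\|\hat PM\|\prec1$, which completes (i). \hfill$\Box$

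\begin{lemma}\label{lem:pop}
We have $|b|\le C\tau$. The Hessians of $L$ and $\bar L$ are $I+o(1)$ uniformly on $\mathbb B$. The function $\bar L$ has a stationary point $\bar\theta$ with
\[
|\bar\theta|\le C\tau,\qquad|\nabla L(\bar\theta)|\le C\tau,\qquad L(\bar\theta)-L(0)=\tfrac12|b|^2\big(1+O(n^{-\gamma/2})\big).
\]
\end{lemma}

\noindent\textbf{Proof.} We have $b=\nabla\bar L(0)$. For a unit vector $u$, Lemma~\ref{lem:noise} gives $|u\cdot P_hs|\le\bar P[\omega|u|_M]\le Ch^2$. So $|b|\le C\tau$. By (R3) and Lemmas~\ref{lem:noise} and \ref{lem:mat},
\begin{equation}\label{eq:hess}
\|\nabla^2\bar L(\theta)-I\|\le\|\bar P[\omega M]\|+K\alpha+|\theta|\,\|P_h[\sqrt{\tr M}\,M]\|\prec\tau+\sqrt k\,|\theta| .
\end{equation}
The same bound holds for $L$. On $\mathbb B$ it tends to zero, so $\bar L$ is strongly convex there. Since $|b|=o(\rho)$, the minimizer $\bar\theta$ of $\bar L$ on $\mathbb B$ is interior, and $|\bar\theta|\le2|b|$. On the segment from $0$ to $\bar\theta$, the left side of \eqref{eq:hess} is $O(n^{-\gamma/2})$. Hence $|\bar\theta+b|\le Cn^{-\gamma/2}|b|$. Taylor expansion of $L$ and $\nabla L$ at $0$ gives the remaining claims. \hfill$\Box$

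\begin{lemma}\label{lem:loc}
With probability at least $1-Cn^{-10}$, we have $|\hat\theta|\le C\eta\sqrt{\log n}$.
\end{lemma}

\noindent\textbf{Proof.} Put $g_\theta=\ell_\theta-\ell_0$, so that $|g_\theta-g_{\theta'}|\le|\theta-\theta'|_M$. Let $F=\{z:\tr M(z)\le kn^\gamma\}$. By the moment bounds in (R3), $P_h[\sqrt{\tr M}\,1_{F^c}]\le Cn^{-11}$. So, with probability at least $1-Cn^{-10}$,
\[
|(\hat P-P_h)(g_\theta1_{F^c})|\le|\theta|/n\qquad\text{for all }\theta\in\Theta .
\]
The variables $\nu_i(g_\theta1_F)$ are bounded by $|\theta|\sqrt{kn^\gamma}$ and have variance at most $C|\theta|^2$. Apply Bernstein's inequality on an $n^{-2}$-net of $\Theta$ with at most $(Cn^2)^k$ points. With probability at least $1-n^{-10}$, every point of the net satisfies
\[
|(\hat P-P_h)(g_\theta1_F)|\le C|\theta|\Big(\eta\sqrt{\log n}+\sqrt{kn^\gamma}\,\frac{k\log n}n\Big)\le C|\theta|\,\eta\sqrt{\log n}.
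\]
The map $\theta\mapsto g_\theta1_F$ is $\sqrt n$-Lipschitz, so the bound extends to $\Theta$ with an additional error $C/n$. Finally, (R1) and Lemma~\ref{lem:noise} give $\bar L(\theta)-\bar L(0)\ge|\theta|^2/K-C\tau|\theta|$. Since $\hat L(\hat\theta)\le\hat L(0)$, we obtain $|\hat\theta|^2\le C|\hat\theta|\eta\sqrt{\log n}+C/n$. \hfill$\Box$

\medskip
Let $J=\nabla^2\bar L(\bar\theta)$. The linear approximation to $\hat\theta-\bar\theta$ is
\[
U=\frac1n\sum_{i=1}^nU_i=-J^{-1}\nabla\hat L(\bar\theta),\qquad U_i=-J^{-1}(\nu_i-P_h)\nabla\ell_{\bar\theta}.
\]
The $U_i$ are i.i.d.\ and centered. By (R3) and Lemma~\ref{lem:noise}, $|U_1|\prec\sqrt k$ and $\|\Cov U_1\|\le C$. Put $U'=U-U_1/n$, which is independent of $\nu_1$.

\begin{lemma}\label{lem:lin}
We have $|U|\prec\eta$. For any deterministic matrix $A$ with $\|A\|\le C$, any $j\ge1$ and any $Q\in\{P,P_h,\hat P\}$,
\[
Q|AU|_M^j\prec\eta^j,\qquad\nu_1|AU'|_M^j\prec\eta^j,\qquad\nu_1|AU_1/n|_M^j\prec\eta^{2j}.
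\]
\end{lemma}

\noindent\textbf{Proof.} Let $N\succeq0$ be a fixed matrix, and apply \eqref{eq:ros} to the vectors $N^{1/2}AU_i/n$. For $q\ge4$,
\[
(\E|AU|_N^q)^{1/q}\le Ck^\varepsilon\Big(\sqrt{\tr N/n}+n^{-3/4}\sqrt{k\tr N}\Big)\le Ck^\varepsilon\sqrt{\tr N/n}.
\]
The same bound holds for $U'$. Taking $N=A=I$ gives $|U|\prec\eta$.

Now take $N=M(z)$, integrate over $z$, and use Jensen's inequality. This proves the first displayed claim for $P$ and $P_h$. It also proves the second, because $U'$ and $\nu_1$ are independent. The third follows from $|AU_1|_M\le C\sqrt{\tr M}\,|U_1|$. The second and third together give $\nu_1|AU|_M^j\prec\eta^j$. By symmetry this holds for every $\nu_i$, and hence for $\hat P$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exp}.} Put
\[
H=(\hat P-P_h)\nabla^2\ell_{\bar\theta},\quad\hat T=\hat P\nabla^3\ell_{\bar\theta},\quad J_0=\nabla^2L(\bar\theta),\quad T_0=\nabla^3L(\bar\theta),\quad A=J^{-1}J_0 .
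\]
Lemma~\ref{lem:mat} gives $\|H\|\prec\eta$.

\emph{Step 1: first approximation.} Let $\mathcal G$ be the event that $\hat\theta$ and $\bar\theta+U$ lie in $\mathbb B$ and that $\nabla^2\hat L\succeq I/2$ on $\mathbb B$. We have
\[
\sup_{\theta\in\mathbb B}\|\nabla^2\hat L(\theta)-J\|\le\|H\|+2\rho\,\|\hat P[\sqrt{\tr M}\,M]\|\prec n^{-\gamma/2}.
\]
Together with Lemmas~\ref{lem:pop}--\ref{lem:lin}, this gives $\Pr(\mathcal G^c)\le Cn^{-10}$. Define $e=(\hat\theta-\bar\theta-U)1_{\mathcal G}$. On $\mathcal G$ we have $\nabla\hat L(\hat\theta)=0$. Strong convexity, followed by Taylor expansion at $\bar\theta$, gives on $\mathcal G$
\[
|e|\le2|\nabla\hat L(\bar\theta+U)|\le2\|H\||U|+(\hat P|U|_M^4)^{1/2}\|\hat PM\|^{1/2}.
\]
So $|e|\prec\eta^2$. Put $Y=|U|_M+|e|_M$. Since $|e|_M\le\sqrt{\tr M}\,|e|$ and $\sqrt k\,\eta^2\le\eta$,
\begin{equation}\label{eq:Y}
QY^j\prec\eta^j\qquad\text{for }Q\in\{P,\hat P\}\text{ and all }j\ge1 .
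\end{equation}

\emph{Step 2: second approximation.} On $\mathcal G$, expanding $\nabla\hat L(\hat\theta)=0$ one order further gives
\begin{equation}\label{eq:e}
Je=-HU-\tfrac12\hat T[U,U,\cdot]-r,\qquad r=He+\hat T[U+\tfrac12e,e,\cdot]+r_3,
\end{equation}
where $|r_3\cdot u|\le\hat P[Y^3|u|_M]$ for all $u$. By Cauchy--Schwarz, \eqref{eq:Y} and Lemma~\ref{lem:mat},
\[
|r|\le\|H\||e|+\|\hat P[YM]\|\,|e|+(\hat PY^6)^{1/2}\|\hat PM\|^{1/2}\prec\eta^3 .
\]

\emph{Step 3: the test loss.} On $\mathcal G$, expand $L(\bar\theta+U+e)$ to third order at $\bar\theta$. The Taylor remainder is at most $PY^4\prec\eta^4$. The terms that contain $e$ satisfy
\begin{gather*}
\nabla L(\bar\theta)\cdot e\prec\tau\eta^2,\qquad e^\top J_0e\prec\eta^4,\\
|T_0[U+e,U+e,U+e]-T_0[U,U,U]|\le3P[Y^2|e|_M]\le C(PY^4)^{1/2}|e|\prec\eta^4,
\end{gather*}
except for $U^\top J_0e=(AU)^\top Je$. Into this term we substitute \eqref{eq:e}. So on $\mathcal G$, up to an error $\prec\eta^4+\tau\eta^2$, the difference $L(\hat\theta)-L(\bar\theta)$ equals
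\begin{equation}\label{eq:poly}
\nabla L(\bar\theta)\cdot U+\tfrac12U^\top J_0U-(AU)^\top HU-\tfrac12\hat T[U,U,AU]+\tfrac16T_0[U,U,U].
\end{equation}
The expression \eqref{eq:poly} is $\prec1$, and $|L(\hat\theta)-L(\bar\theta)|\le C$ always. By Cauchy--Schwarz, the event $\mathcal G^c$ contributes $\prec n^{-5}$ to either expectation. It remains to compute the expectation of \eqref{eq:poly}. Its linear term has mean zero.

\emph{Step 4: the cubic terms.} In the expectation of a product of three centered i.i.d.\ sums, only the terms with three equal indices survive. Therefore
\[
\big|\E(AU)^\top HU\big|\le Cn^{-2}\,\E\big[|U_1|^2(\nu_1+P_h)\tr M\big]\prec k^2/n^2=\eta^4 .
\]
Let $T$ be $T_0$ or $P_h\nabla^3\ell_{\bar\theta}$. By Lemma~\ref{lem:mat}, its norm as a trilinear form is $\prec\sqrt k$. The same argument gives
\[
|\E\,T[U,U,AU]|=n^{-2}\,|\E\,T[U_1,U_1,AU_1]|\prec n^{-2}\sqrt k\;k^{3/2}=\eta^4 .
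\]
This bound also holds with $I$ in place of $A$, or with $U'$ in place of $U$. It covers the last term of \eqref{eq:poly}.

By symmetry, $\E\,\hat T[U,U,AU]=\E\,\nu_1\nabla^3\ell_{\bar\theta}[U,U,AU]$. Substitute $U=U'+U_1/n$. By (R3), H\"older's inequality and Lemma~\ref{lem:lin}, every term that contains $U_1/n$ is $\prec\eta^4$. By independence, the remaining term has the expectation of $(P_h\nabla^3\ell_{\bar\theta})[U',U',AU']$, which we have just bounded. So all three cubic terms have expectation $\prec\eta^4$.

\emph{Step 5: the quadratic term.} Let $\Gamma=\Cov(\nu_1\nabla\ell_{\bar\theta})$, so that $\|\Gamma\|\le C$. Then
\[
\tfrac12\E\,U^\top J_0U=\frac1{2n}\tr(J^{-1}J_0J^{-1}\Gamma).
\]
Write $\|\cdot\|_*$ for the nuclear norm. If $-M\preceq N\preceq M$, then $\|N\|_*\le\tr M$. By (R3) and Cauchy--Schwarz,
\[
\|J-I\|_*\le\bar P[\omega\tr M]+Kk\alpha+P_h[|\bar\theta|_M\tr M]\le Ck\tau .
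\]
Likewise $\|J_0-I\|_*\le Ck\tau$. So the trace above is $\tr\Gamma+O(k\tau)$.

Next, $P_h|\nabla\ell_{\bar\theta}-s|^2\le P_h[(\tr M)|\bar\theta|_M^2]\prec k\tau^2$ by Lemma~\ref{lem:mat}, and $P_h|s|^2\le Ck$. Hence
\[
\tr\Gamma-\tr\Cov(\nu_1s)\prec k\tau .
\]
By \eqref{eq:V}, $V_h$ is the expected total conditional variance of $s(z+h\xi)$ given $z$. Conditioning on $z_1$ therefore gives
\[
\tr\Cov(\nu_1s)=P_h|s|^2-\big(1-\tfrac1m\big)V_h-|P_hs|^2 .
\]
Finally, $P_h|s|^2=\tr\Sigma+O(kh^2)$ by Lemma~\ref{lem:noise}, and $|P_hs|^2=O(h^4)$. Altogether,
\[
\E L(\hat\theta)-L(\bar\theta)-\frac{\tr\Sigma-(1-\frac1m)V_h}{2n}\prec\eta^4+\tau\eta^2 .
\]
Adding the value of $L(\bar\theta)-L(0)$ from Lemma~\ref{lem:pop} proves the theorem. \hfill$\Box$

\section{Proof of the Improvement}

\noindent\textbf{Proof of Proposition~\ref{prop:V}.} By (R2) and (R3), we have $I/K\preceq\Sigma\preceq KI$ and $P|s|^4\le K_2^2k^2$. Choose a cube $B$ of side at least $1$ with $P(B^c)\le(2KK_2)^{-2}$. On the torus, take $B=[0,1)^d$. Cauchy--Schwarz gives $P[|s|^21_B]\ge k/(2K)$. Within distance $1$ of $B$, the density $p$ is bounded above and below by positive constants. Hence
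\begin{equation}\label{eq:mass}
\int_B|s|^2\,dz\ge c_1k,\qquad\int_Bss^\top dz\preceq C_1I .
\end{equation}

For $k\ge k_0$ we can divide $B$ into at most $c_1k/(2C_1)$ equal cubes $F$ whose side $\sigma$ satisfies
\[
h\le\sigma\le C\max(h,k^{-1/d}).
\]
Let $s_F$ be the average of $s$ over $F$. For a unit vector $u$ we have $\sigma^d(u\cdot s_F)^2\le\int_F(u\cdot s)^2\le C_1$. So $\sigma^d|s_F|^2\le C_1$, and \eqref{eq:mass} gives
\begin{equation}\label{eq:osc}
\frac{c_1k}2\le\sum_F\int_F|s-s_F|^2=\frac1{2\sigma^d}\sum_F\iint_{F\times F}|s(u)-s(v)|^2\,du\,dv .
\end{equation}

Put $N=\lceil\sigma/h\rceil\le2\sigma/h$ and $u_j=u+j(v-u)/N$. Then
\[
|s(u)-s(v)|^2\le N\sum_{j<N}|s(u_j)-s(u_{j+1})|^2 .
\]
The linear map $(u,v)\mapsto(u_j,u_{j+1})$ has Jacobian $N^{-d}$. It sends $F\times F$ into the set of pairs in $F\times F$ at distance at most $\sqrt d\,h$. So the right side of \eqref{eq:osc} is at most
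\[
C\Big(\frac\sigma h\Big)^2h^{-d}\iint_{u,v\in B,\ |u-v|\le\sqrt d\,h}|s(u)-s(v)|^2\,du\,dv .
\]
On this domain, the joint density of $(z+h\xi,z+h\xi')$ is at least $ch^{-d}$. To see this, integrate over $|z-u|\le h$ only. By \eqref{eq:V}, we conclude that $c_1k/2\le C(\sigma/h)^2V_h$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Put $\mu=\min(1,h^2k^{2/d})$, and let $k/n\le h^2\le\sqrt{k/n}$. Apply Theorem~\ref{thm:exp} with $\alpha=0$, once at $h$ and once at $0$. With Proposition~\ref{prop:V} and $m\ge2$, this gives
\[
R(0)-R(h)\ge c_2\frac kn\mu-C_2h^4-C_2k^\varepsilon\frac knh^2 .
\]
Take $\varepsilon=1/(4d)$. Since $h^2\le\eta\le k^{-1/2}$,
\[
k^\varepsilon h^2/\mu\le\max(k^{\varepsilon-1/2},\,k^{\varepsilon-2/d})\longrightarrow0\qquad(k\to\infty).
\]
So for $k\ge k_0$ the last term is at most a quarter of the first. In the range \eqref{eq:window}, with $c\le1$, we have $h^4\le c(k/n)\mu$. So for small $c$ the middle term is also at most a quarter of the first. This proves the main inequality.

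The range is not empty for large $k$, because $k^{2/d}$ and $\sqrt{n/k}\ge\sqrt k$ both exceed $1/c$. At its upper end, $\mu\ge c\min(1,k^{1+4/d}/n)$. \hfill$\Box$

\section{Proof of the Exact Worst Case}

\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.} Since $\lambda_j\asymp j^{2/d}$ for $j\ge1$, we have $S_k(h)\asymp k\min(1,h^2k^{2/d})$. As in the previous proof, $k^{1+\varepsilon}h^2=o(S_k(h))$ for $\varepsilon=1/(4d)$. Theorem~\ref{thm:exp} thus gives
\begin{equation}\label{eq:diff}
R(0)-R(h)=\frac{V_h+o(S_k(h))}{2n}-(1+o(1))\frac{|b|^2}2 .
\end{equation}

\emph{The bias.} We have $b=P[(p_h/p-1)s]$, and $p_h/p-1=h^2w/2+o(h^2)$ uniformly on $\T^d$. The coordinates of $s$ are orthonormal in $L^2(P)$. Bessel's inequality gives
\[
|b|^2\le(1+o(1))\,h^4\|w\|_2^2/4,
\]
with equality if $w$ lies in their span.

\emph{The variance.} The coordinates $\psi_j$ of $\psi=s\sqrt p$ are orthonormal in $L^2(dz)$. The midpoint of $z+h\xi$ and $z+h\xi'$ has density $p_{h/\sqrt2}$. It is independent of their difference $\zeta\sim N(0,2h^2I)$. Therefore
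\[
V_h=\tfrac12\,\E\int p_{h/\sqrt2}(z)\,|s(z+\zeta/2)-s(z-\zeta/2)|^2\,dz .
\]
We compare this with
\[
\mathcal E_h=\tfrac12\,\E\int|\psi(z+\zeta/2)-\psi(z-\zeta/2)|^2\,dz=\sum_{j=1}^k\big\langle\psi_j,(1-e^{h^2\Delta})\psi_j\big\rangle .
\]
We have $|p_{h/\sqrt2}(z)^{1/2}-p(z\pm\zeta/2)^{1/2}|\le C(h+|\zeta|)$ and $\int|s|^2dz\le Ck$. Minkowski's inequality gives
\begin{equation}\label{eq:flat}
\big|\sqrt{V_h}-\sqrt{\mathcal E_h}\big|\le Ch\sqrt k=o\big(\sqrt{S_k(h)}\big).
\end{equation}
The trace of $1-e^{h^2\Delta}$ on a $k$-dimensional subspace is at least the sum of its $k$ smallest eigenvalues (Fan, 1949). So $\mathcal E_h\ge S_k(h)$. With \eqref{eq:diff} and \eqref{eq:flat}, this proves \eqref{eq:sharp}.

\emph{Equality.} Consider the span of the first $k+1$ real trigonometric eigenfunctions. In it, choose orthonormal functions $\psi_1,\dots,\psi_{k-1}$ that are orthogonal to $\sqrt p$ and to $w\sqrt p$. Put $\psi_k=w\sqrt p/\|w\|_2$ and $s=\psi/\sqrt p$. Then $Ps=0$, $P[ss^\top]=I$ and $|s|^2\le Ck$. Define
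\[
f_\theta=p\,(1-\theta\cdot s),\qquad\Theta=\{\theta:\sup_z|\theta\cdot s(z)|\le1/2\}.
\]
This model is well specified and has score $s$. It satisfies (R3) with $M=Css^\top$. It satisfies (R1), because $-\log(1-t)-t\ge t^2/5$ for $|t|\le1/2$. The regularity constants depend only on $p$.

The function $w$ lies in the span of the scores, so the bias bound is attained. Since $\psi_k$ is Lipschitz,
\[
\mathcal E_h\le S_{k+1}(h)+Ch^2=(1+o(1))S_k(h).
\]
By \eqref{eq:flat}, the variance bound is attained as well. \hfill$\Box$

\section{Proofs for the Applications}

\noindent\textbf{Proof of Proposition~\ref{prop:net}.} By the polynomial bounds and the moment bounds, the Fisher information and the Kullback--Leibler divergence of the head are continuous on $\mathcal B$. By compactness, the Fisher information lies between $cI$ and $CI$. Taylor expansion near $\beta=\beta'$, and identifiability away from it, give
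\[
\mathrm{KL}\big(g(\cdot|\beta)\,\|\,g(\cdot|\beta')\big)\ge c|\beta-\beta'|^2\qquad(\beta,\beta'\in\mathcal B).
\]
For any matrix $u$ we have $P|u\phi|^2=\|u\|_F^2$. Hence $L(W)-L(W^*)\ge c\|W-W^*\|_F^2$. The Hessian of $L$ at $W^*$ equals the covariance of the score, and it lies between $cI$ and $CI$.

The parameter set is closed and convex. Its diameter is at most that of $\mathcal B$, and it contains the ball of radius $C_0^{-3/2}r^{-1/2}$ around $W^*$. The derivative bounds in (R3) hold with
\[
|u|_{M(x,y)}^2=C(1+|y|)^C\,|u\phi(x)|^2 .
\]
The conditional moments of $y$ are bounded, so $PM\preceq CI$. Also $\tr M\le C(1+|y|)^Ck$, and $y$ has bounded moments under every $P_h$ with $h\le1$. Passing to coordinates in which the Hessian is $I$ changes these bounds by constant factors only. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:wd}.} We may assume that $n$ is large. Here $h=0$. Theorem~\ref{thm:exp} gives $R(0)\le C_3\eta^2$. Put $r=\sqrt{2KC_3}\,\eta$. The ball $\{|\theta|\le r\}$ lies in the interior of $\Theta$.

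By Chebyshev's inequality and Lemma~\ref{lem:mat}(ii), with probability at least $1/2$ we have both $|\hat Ps|\le2\sqrt K\eta$ and $\|\hat PM\|\le2K$. This event does not depend on $\alpha$. On it, for $|\theta|\le r$,
\[
|\nabla\hat L(\theta)|\ge\alpha|D(\theta-\theta^\circ)|-|\hat Ps|-2Kr\ge\frac\alpha{2K^2}-C\eta .
\]
Fix $a$ so large that the right side is positive whenever $\alpha>a\eta$. For such $\alpha$ the ball contains no stationary point, so $|\hat\theta|>r$ on this event. By (R1), $R(0,\alpha)\ge r^2/(2K)\ge R(0)$.

For $\alpha\le a\eta$, apply Theorem~\ref{thm:exp} with $\varepsilon/2$ in place of $\varepsilon$. Since $|b|\ge\alpha/K^2$,
\[
R(0)-R(0,\alpha)\le Ck^{\varepsilon/2}\eta^2(\eta^2+\alpha)-c\alpha^2\le Ck^\varepsilon\eta^4 .
\]
This proves the first claim.

By Theorem~\ref{thm:main}, noise with $h^2=k/n$ gains at least $c\eta^4\min(n/k,\,k^{2/d})$. Since $n/k\ge k$, this exceeds $Ck^\varepsilon\eta^4$ when $\varepsilon=1/(4d)$ and $k$ is large. \hfill$\Box$

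\end{document}
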